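# Combinations of Generalized Gamma Kernels: The Exact Rate for Linear Combinations of Two, and Faster Rates for More

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized jackknife corrections combine $m$ asymmetric kernel density estimates to reach the rate $n^{-4m/(4m+1)}$. This paper shows that the Generalized Gamma family does better for every $m\ge2$, if the kernels have unequal, diverging exponents and are centered slightly off the design point. For sufficiently smooth densities, a linear combination of $m$ such estimates has mean squared error $O(n^{-2r/(2r+1)})$ with $r=\lfloor 10m/3\rfloor-1$. Under an integrability condition, the same rate holds for the mean integrated squared error on $[0,\infty)$. Two estimates thus yield $n^{-10/11}$ instead of $n^{-8/9}$. This rate is exact: every linear combination of two, with arbitrary nonrandom weights and parameters, has risk at least of this order at one of six Gamma densities. For kernels with a common scale and distinct limiting profiles, we also prove pointwise lower bounds for arbitrary functions of the estimates. In that setting the previously known rates are optimal for bounded exponents, and for two kernels centered at the design point.

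**Keywords:** Asymmetric kernel; bias reduction; Generalized Gamma kernels; generalized jackknife; lower bound; Weibull kernel.

**JEL Classification Codes:** C13; C14. **MSC Codes:** 62G07; 62G20.

## 1 Introduction

This paper studies how much bias can be removed by combining a few asymmetric kernel estimates of a density on $[0,\infty)$. The kernels come from the Generalized Gamma ("GG") distribution of Stacy (1962), which Hirukawa and Sakudo (2013, 2015) made the basis of a family of kernels. That family contains the Modified Gamma ("MG") kernel of Chen (2000), the Nakagami-m ("NM") kernel and the Weibull ("W") kernel. Its distinctive parameter is the exponent $\gamma$. The exponent equals 1 for the MG kernel and 2 for the NM kernel, whereas for the W kernel it grows like $b^{-1/2}$ as the smoothing parameter $b$ shrinks. In their analysis a diverging exponent brings only losses. The W kernel is less efficient than the other two, and correcting it leaves a bias of order $b^{3/2}$ rather than $b^2$.

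Combining estimates to cancel bias terms goes back to Schucany and Sommers (1977), Terrell and Scott (1980) and Jones and Foster (1993). Say that an estimator has *order* $r$ if its interior bias is $O(b^{r/2})$ and its variance is $O(n^{-1}b^{-1/2})$. Its mean squared error ("MSE") can then be made $O(n^{-2r/(2r+1)})$. Without correction the Gamma kernel cannot exploit more than two derivatives (Ouimet, 2026). Two estimates give order 4 (Hirukawa and Sakudo, 2014, 2015; Igarashi and Kakizawa, 2018). The strongest result of this type known to us is due to Igarashi and Kakizawa (2020), who obtain order $2m$ from $m$ estimates.

We show that diverging exponents break this pattern. First, $m$ GG estimates can be combined linearly to reach order $\lfloor10m/3\rfloor-1$. Two estimates give order 5 and three give order 9. Second, no linear combination of two GG estimates with nonrandom parameters improves on the resulting rate $n^{-10/11}$. Third, for kernels with a common scale and distinct limiting profiles, we bound the pointwise risk of every measurable function of the estimates. Bounded exponents then cannot exceed the rate of order $2m$, and two kernels centered at the design point cannot exceed the rate of order 4. Hence both ingredients of our two-kernel construction are needed.

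Several of our tools are borrowed. The parametrization is essentially that of Prentice (1974). Moving the center of smoothing to reduce bias appears in Cheng, Choi, Fan and Hall (2000). The link between the order of a kernel and its sign changes is classical (e.g. Gasser, Müller and Mammitzsch, 1985). The zero count for Gaussian combinations is due to Kalai, Moitra and Valiant (2010), and Zhang and Zhang (2026) apply such a count to a related moment problem for mixtures. One lemma relies on the flat surfaces of Boissy (2015).

The question is specific to a family of kernels, since a signed kernel of any order is a combination of two unrestricted densities. Our lower bounds do not cover data-driven parameters. Nor do they cover the estimator of Jones, Linton and Nielsen (1995), which evaluates a pilot estimate at every observation. For $m\ge3$ we do not determine the largest attainable order.

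Section 2 constructs the estimator and gives its convergence properties. Section 3 presents the lower bounds, and Section 4 concludes. The Appendix contains the proofs.

Throughout, $\psi=\Gamma'/\Gamma$, and $\Pi_N$ is the space of real polynomials of degree at most $N$. The letters $c$ and $C$ denote positive constants that may change from line to line. A continuous function $w$ has *at most $s$ sign changes* if $w(u)\prod_{l}(u-z_l)$ is of one sign for some collection of at most $s$ points $z_l$ in its domain.

## 2 Combinations of GG Kernels

### 2.1 Definition

The GG density is
$$
p(u;\alpha,\beta,\gamma)=\frac{\gamma u^{\alpha-1}\exp\{-(u/\beta)^\gamma\}}{\beta^\alpha\Gamma(\alpha/\gamma)},\qquad u>0,\quad \alpha,\beta,\gamma>0. \tag{1}
$$
It is convenient to work on the logarithmic scale. Let $\theta=(\mu,v,q)\in\Theta:=\mathbb R\times(0,\infty)\times[0,\infty)$. For $q>0$ put
$$
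k=q^{-2},\qquad s=\{v/\psi'(k)\}^{1/2},\qquad Z_\theta=\mu+s\{\log G_k-\psi(k)\},
$$
where $G_k$ is a Gamma variable with shape $k$ and unit scale. For $q=0$ let $Z_\theta$ be $N(\mu,v)$. In both cases $Z_\theta$ has mean $\mu$ and variance $v$. We call its density $\kappa_\theta$ a *profile*.

For $x,h>0$, the density of $xe^{hZ_\theta}$ is
$$
K(u;x,h,\theta)=\frac1{hu}\,\kappa_\theta\left(\frac{\log(u/x)}h\right). \tag{2}
$$
When $q>0$, this is (1) with $\gamma=1/(hs)$, $\alpha=k\gamma$ and $\beta=x\exp\{h\mu-\psi(k)/\gamma\}$. Every density (1) can be written in this way.

For example, fix $x>0$ and let $h=(b/x)^{1/2}\to0$. A kernel of Hirukawa and Sakudo with mean $x+d(xb)^{1/2}$ and smoothing parameter $\omega b$ has $\theta\to(d,\omega,0)$ in the MG case. The limit is $(d,\omega/2,0)$ in the NM case and $(d,\omega\pi^2/12,1)$ in the W case. More generally, if $v$ converges to a positive limit, then a bounded exponent forces $q\to0$, because $\psi'(k)=vh^2\gamma^2$.

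The following theorem is the basis of our estimator.

**Theorem 1.** *Let $m\ge1$ and $r=\lfloor10m/3\rfloor-1$. There are $h_0>0$ and smooth functions $a_j:[0,h_0]\to\mathbb R$ and $\theta_j:[0,h_0]\to\Theta$, $j=1,\dots,m$, with all $q_j(h)>0$, such that*
$$
w_{x,h}(u):=\sum_{j=1}^m a_j(h)K(u;x,h,\theta_j(h))
$$
*satisfies*
$$
\int_0^\infty P(u)\,w_{x,h}(u)\,du=P(x)\qquad\text{for all }P\in\Pi_{r-1},\ x>0,\ 0<h\le h_0. \tag{3}
$$
*Each component is a GG density with $\alpha,\gamma\ge1$, and both parameters are of exact order $1/h$.*

**Assumption 1.** $X_1,\dots,X_n$ are independent with common density $f$ on $[0,\infty)$.

**Definition 1.** *Take $h_0$ and $w_{x,h}$ as constructed in the proof of Theorem 1. For $x\ge0$ put $y=\max\{x,n^{-1/3}\}$ and $h=\min\{h_0,(b/y)^{1/2}\}$. The combined GG estimator is*
$$
\bar f_m(x)=\frac1n\sum_{i=1}^n w_{y,h}(X_i).
$$

At each point, $\bar f_m$ is a weighted sum of $m$ GG kernel estimates. The weights and parameters depend on neither $f$ nor the data. At fixed $x>0$ the exponents grow like $(x/b)^{1/2}$, as for the W kernel, and the kernel means are $x+O(b^{1/2})$. We therefore depart from Condition 1 of Hirukawa and Sakudo (2013), both in the centering and in the treatment of the origin.

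### 2.2 Convergence Properties

In this subsection $r=\lfloor10m/3\rfloor-1$ and $L=\sum_j a_j(0)\kappa_{\theta_j(0)}$.

**Assumption 2.** $f$ is bounded and has a bounded, continuous $r$-th derivative on $[0,\infty)$.

**Assumption 3.** $b\to0$ and $nb^{1/2}\to\infty$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) (Local property.) For fixed $x>0$,*
$$
Bias\{\bar f_m(x)\}=(xb)^{r/2}\left\{\frac{f^{(r)}(x)}{r!}\int z^rL(z)\,dz+o(1)\right\},\qquad
Var\{\bar f_m(x)\}=\frac{f(x)\int L^2+o(1)}{n(xb)^{1/2}}.
$$

*(ii) (Global property.) If also $\int_0^\infty x^r\{f^{(r)}(x)\}^2dx<\infty$, then the mean integrated squared error ("MISE") over $[0,\infty)$ is*
$$
O\left(b^r+\frac1{nb^{1/2}}+\frac{\log n}n\right).
$$

*With $b=n^{-2/(2r+1)}$, the MSE in (i) and the MISE in (ii) are $O(n^{-2r/(2r+1)})$.*

The theorem needs neither positivity of $f$ nor a shoulder condition at the origin. The nonnegative estimator $\max\{\bar f_m,0\}$ has no larger error at any point, so it attains the same rates.

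### 2.3 Examples

**One kernel.** A diverging exponent does not help a single centered kernel. The optimal interior MSE of such a kernel is proportional to $(v^{1/2}\int\kappa_\theta^2)^{4/5}$. For $q>0$,
$$
v^{1/2}\int\kappa_\theta^2=\frac{\{\psi'(k)\}^{1/2}\,\Gamma(k+1/2)}{2\sqrt\pi\,\Gamma(k)}>\frac1{2\sqrt\pi},
$$
because $\psi'(k)>(k+1/2)/k^2$ and $\Gamma^2(k+1)\le\Gamma(k+1/2)\Gamma(k+3/2)$. The right-hand side is the value for the MG and NM kernels.

**Two kernels.** The source of the gain is visible when $m=2$. Let $He_i$ be the Hermite polynomials, defined by $e^{\xi t-t^2/2}=\sum_iHe_i(\xi)t^i/i!$. Take $\xi=(3-\sqrt6)^{1/2}$, which is a root of $He_4$, and put
$$
\theta_1=(-\xi,1,q),\qquad \theta_2=\left(-\xi+\frac q{\sqrt6},\ 1+\frac{q(\xi^2-1)}{\sqrt6\,\xi},\ 2q\right),\qquad a_2=\frac{\sqrt6\,\xi}q=1-a_1 .
$$
As $q\to0$, coefficient by coefficient,
$$
\sum_{j=1}^2a_jE e^{tZ_{\theta_j}}\to e^{-\xi t+t^2/2}\sum_{i=0}^3He_i(\xi)\frac{t^i}{i!}=1+O(t^5).
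$$
The difference in skewness supplies the cubic term, which a difference of two nearby Gaussian profiles lacks. The proof of Theorem 1 turns approximate cancellations of this kind into exact ones.

## 3 Lower Bounds

Let $g_i(u)=u^ie^{-u}/i!$, and let $\mathcal G_N$ be the set of mixtures of $g_0,\dots,g_N$. These densities satisfy the conditions of Theorem 2 for every $r$. The bounds below therefore reflect the kernels and not a lack of smoothness.

### 3.1 Linear Combinations with Arbitrary Parameters

**Theorem 3.** *Let Assumption 1 hold, let $r\ge2$ be an integer, and let $I\subset(0,\infty)$ be a compact interval. There is $c=c(r,I)>0$ such that*
$$
\max_{0\le l\le r}E_{g_l}\left\{\frac1n\sum_{i=1}^nw(X_i)-g_l(x)\right\}^2\ge c\,n^{-2r/(2r+1)}
$$
*for all $n\ge1$, all $x\in I$, and all nonrandom continuous $w$ on $(0,\infty)$ with at most $r-2$ sign changes. Every linear combination of two densities (1) qualifies with $r=5$. It qualifies with $r=4$ if the two exponents are equal.*

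The two weights and six kernel parameters may depend on $n$ and $x$ in any measurable way. Summing over $l$ and integrating over $I=[1,2]$ shows that the MISE is at least $cn^{-10/11}$ at one of $g_0,\dots,g_5$. By Theorem 2, $n^{-10/11}$ is thus the exact best rate over these six densities for a linear combination of two GG estimates, in both MSE and MISE.

### 3.2 Arbitrary Functions of the Estimates

Multiplicative corrections such as that of Terrell and Scott (1980) are nonlinear. To cover them, we allow any function of the estimates and impose some regularity on the kernels.

**Assumption 4.** The point $x>0$ is fixed, $h\to0$ and $nh\to\infty$. The kernels are $K_j=K(\cdot\,;x,h,\theta_{j,n})$, $j=1,\dots,m$, where the nonrandom $\theta_{j,n}\in\Theta$ converge to $\theta_j=(\mu_j,v_j,q_j)\in\Theta$. The profiles $\kappa_{\theta_1},\dots,\kappa_{\theta_m}$ are distinct.

Write $\hat f_j=n^{-1}\sum_iK_j(X_i)$.

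**Theorem 4.** *Let Assumptions 1 and 4 hold, and suppose that one of the following cases applies.*

| Case | Limiting profiles | $r$ |
|---|---|---|
| (a) | any $m$; all $q_j=0$ (e.g. bounded exponents) | $2m$ |
| (b) | $m=2$; no further restriction | $5$ |
| (c) | $m=2$; $\mu_1=\mu_2=0$ (centered kernels) | $4$ |
| (d) | any $m$; all $\mu_j=0$ and $q_j=1$ (centered W kernels) | $m+1$ |

*Then there is $c>0$ such that, for all large $n$,*
$$
\inf_\Phi\sup_{f\in\mathcal G_{r+2}}E_f\left\{\Phi(\hat f_1,\dots,\hat f_m)-f(x)\right\}^2\ge c\left(h^{2r}+\frac1{nh}\right)\ge c\,n^{-2r/(2r+1)},
$$
*where the infimum is over all measurable $\Phi:\mathbb R^m\to\mathbb R$.*

Case (a) matches the rate of Igarashi and Kakizawa (2020). Case (c) matches the rate $n^{-8/9}$ of the Terrell–Scott estimator in Hirukawa and Sakudo (2013). Case (d) with $m=2$ shows that their difficulty with the W kernel persists under any formula for combining two centered W estimates.

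Case (b) is attained by $\bar f_2$. The bound of Theorem 2(i) is uniform over $\mathcal G_7$, because the bias and $\int w^2f$ are linear in $f$. Table 1 compares the orders.

**Table 1: Orders Obtainable from $m$ Estimates**

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Limit for centered W kernels (Theorem 4(d)) | 2 | 3 | 4 | 5 | 6 | 7 |
| Limit for bounded exponents (Theorem 4(a)) | 2 | 4 | 6 | 8 | 10 | 12 |
| Attained by $\bar f_m$ (Theorem 2) | 2 | 5 | 9 | 12 | 15 | 19 |

## 4 Conclusion

A diverging exponent lowers the efficiency of a single centered GG kernel whenever the limiting profile is skewed, but it raises the order that a combination can reach. Two estimates attain $n^{-10/11}$ for smooth densities, and no linear combination of two with nonrandom parameters does better over $g_0,\dots,g_5$. With $m$ estimates, the attainable order rises from $2m$ to at least $\lfloor10m/3\rfloor-1$.

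Two questions remain. The first is the largest order for $m\ge3$. By Theorem 3, any bound on the sign changes of a combination of $m$ GG densities would limit it. The second is finite-sample performance. Our coefficients come from the implicit function theorem, and we have neither optimized the constants in Theorem 2 nor conducted simulations.

## A Appendix

The following properties of the profiles are used repeatedly.

**Lemma A1.** *(i) The functions $\kappa_\theta(z)$ and $\kappa_\theta'(z)$ are continuous on $\Theta\times\mathbb R$. Uniformly on compact subsets of $\Theta$, $\kappa_\theta(z)\le Ce^{-c|z|}$. Moreover, $(\log\kappa_\theta)''(z)=-Ae^{Bz}$ for some $A>0$ and $B\ge0$ depending on $\theta$.*

*(ii) For $i\ge3$, the $i$-th cumulant of $Z_\theta$ is $(-q)^{i-2}v^{i/2}c_i(q)$, where $c_i\in C^\infty(\mathbb R)$ and $c_3(0)=1$.*

*Proof.* For $q>0$,
$$
(\log\kappa_\theta)'(z)=s^{-1}\left[k-\exp\{\psi(k)+(z-\mu)/s\}\right].
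$$
This gives the second derivative with $B=1/s$. For $q=0$ we have $B=0$. As $k\to\infty$, $e^{\psi(k)}=k+O(1)$ and $s^2/(vk)\to1$, so the display tends to $-(z-\mu)/v$ locally uniformly. Hence $(\log\kappa_\theta)'$ is jointly continuous on $\Theta\times\mathbb R$. It also decreases in $z$ and takes both signs. It follows that $\kappa_\theta(z)/\kappa_\theta(0)$ is jointly continuous and has a locally uniform exponential envelope. Dominated convergence shows that $\kappa_\theta(0)$ is continuous, which proves (i).

The $i$-th cumulant is $s^i\psi^{(i-1)}(k)$. The integral formula for the polygamma functions gives, for $i\ge2$,
$$
\psi^{(i-1)}(k)=(-1)^ik^{1-i}I_i(q),\qquad I_i(q)=\int_0^\infty u^{i-2}e^{-u}\frac{q^2u}{1-e^{-q^2u}}\,du .
$$
All derivatives of positive order of $y/(1-e^{-y})$ are bounded on $[0,\infty)$. Thus $I_i$ is smooth and positive on $\mathbb R$, with $I_i(0)=(i-2)!$. Take $c_i=I_i/I_2^{i/2}$. ■

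### A.1 Proof of Theorem 1

For small $q$, the moment generating function of $Z_\theta$ is close to the exponential of a cubic. We therefore first study *cubic sums*
$$
S_p(t)=\sum_{j=1}^ma_je^{\eta_j(t)},\qquad a_j\in\mathbb R,\quad\eta_j\in\Pi_3,\quad\eta_j(0)=0,
$$
where $p\in\mathbb R^{4m}$ collects the coefficients. Let $T_N$ denote truncation of a power series at degree $N$. Call $(m,N)$ *attainable* if there is $p_0$ such that $T_NS_{p_0}=t^N$ and the map $p\mapsto T_NS_p\in\Pi_N$ has a surjective derivative at $p_0$. Clearly $(1,0)$ is attainable. Four further lemmata are needed.

**Lemma A2.** *Let $p_0$ attain $(m,N)$. Let $S(t;p,\epsilon)$ be a formal power series in $t$ whose coefficients are smooth near $(p_0,0)$, with $S(t;p,0)=S_p(t)$. Let $P_0$ have exact degree $N$, and write $\ell(P)$ for the coefficient of $t^N$ in $P$. Then there is a smooth map $p(P,\epsilon)$, defined near $(P_0,0)$ in $\Pi_N\times\mathbb R$, with $p(P,0)=p_0$ and such that, for $\epsilon\ne0$,*
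$$
S^{P,\epsilon}(t):=\ell(P)\,\epsilon^{-N}S(\epsilon t;p(P,\epsilon),\epsilon)=P(t)+\sum_{i>N}\epsilon^{i-N}d_i(P,\epsilon)t^i
$$
*with smooth $d_i$. In particular, the coefficients extend smoothly to $\epsilon=0$, where $S^{P,0}=P$.*

**Lemma A3.** *Let $N_1,N_2\ge0$ be integers and $N=N_1+N_2+3$. There are coprime real polynomials $P_0,Q_0$ of exact degrees $N_1,N_2$, with $P_0(0)=Q_0(0)=1$, and $\eta_0\in\Pi_3$ with $\eta_0(0)=0$, such that $P_0e^{\eta_0}-Q_0$ vanishes at $0$ to exact order $N$.*

**Lemma A4.** *If $(m_1,N_1)$ and $(m_2,N_2)$ are attainable, then so is $(m_1+m_2,N_1+N_2+3)$.*

**Lemma A5.** *The pair $(3,7)$ is attainable.*

#### A.1.1 Proof of Lemma A2

The polynomial $\epsilon^NP(t/\epsilon)/\ell(P)$ is smooth in $(P,\epsilon)$ and equals $t^N$ at $\epsilon=0$. Restrict $p$ to an affine subspace through $p_0$ on which the derivative of $T_NS_p$ is bijective. The implicit function theorem then gives a smooth solution $p(P,\epsilon)$ of
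$$
T_NS(t;p,\epsilon)=\epsilon^NP(t/\epsilon)/\ell(P).
$$
Replacing $t$ by $\epsilon t$ yields the result. ■

#### A.1.2 Proof of Lemma A3

We construct the logarithmic derivative of $P_0e^{\eta_0}/Q_0$ as a meromorphic differential, by the gluing in Boissy (2015, Sections 2.1, 2.2 and 3.3.4). In that construction, half-planes and half-infinite cylinders in the $w$-plane are glued by translations. After the punctures are filled, $dw$ is a meromorphic differential on a compact Riemann surface. A cycle of $2d$ half-planes gives a pole of order $d+1$, each cylinder gives a simple pole, and a vertex of total angle $2\pi N$ gives a zero of order $N-1$.

Let $H_0,\dots,H_5$ be copies of $\{\operatorname{Re}w\ge0\}$ for even indices and of $\{\operatorname{Re}w\le0\}$ for odd indices. Put $n_0=N_1$, $n_3=N_2$, and $n_j=0$ otherwise. Divide the boundary of $H_j$ into a lower ray ending at $-i\pi n_j$, then $n_j$ segments of length $2\pi$, then an upper ray starting at $i\pi n_j$.

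With indices modulo 6, glue the upper rays of $H_j$ and $H_{j+1}$ for even $j$, and their lower rays for odd $j$. To each segment attach a horizontal half-strip on the side opposite to its half-plane. Identify the two horizontal edges of each half-strip to form a cylinder.

The six half-planes give one pole of order 4. The cylinders on $H_0$ have local coordinate $e^w$ and give $N_1$ simple poles of residue $1$. Those on $H_3$ have local coordinate $e^{-w}$ and give $N_2$ simple poles of residue $-1$.

All vertices are identified to a single point $O$. Indeed, a small circuit starting on the lower ray of $H_0$ passes through each cylinder of $H_0$ in turn and reaches the upper ray. It then traverses $H_1,\dots,H_5$ in the same manner and closes up. Each half-plane contributes the angle $\pi$, and each segment with its cylinder adds $2\pi$. The total is $2\pi N$, so $dw$ has a zero of order $N-1$ at $O$ and no other zero. Its divisor has degree $N-1-N_1-N_2-4=-2$, and hence the surface is a sphere.

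Choose a coordinate $t$ with $O$ at $0$ and the pole of order 4 at $\infty$. The reflection $w\mapsto\bar w$, sending $H_j$ to $H_{-j}$, respects the gluing. It is an antiholomorphic involution fixing $0$ and $\infty$, so after a rotation of $t$ it is $t\mapsto\bar t$. Thus $dw=F(t)\,dt$ for a real rational function $F$. By its poles and residues,
$$
F=\eta_0'+P_0'/P_0-Q_0'/Q_0
$$
with $P_0,Q_0,\eta_0$ as in the statement. Since $F$ vanishes at $0$ to exact order $N-1$, the function $\log(P_0e^{\eta_0}/Q_0)$ vanishes to exact order $N$. ■

#### A.1.3 Proof of Lemma A4

Take $P_0,Q_0,\eta_0$ from Lemma A3, so that $T_N(P_0e^{\eta_0}-Q_0)=\lambda t^N$ with $\lambda\ne0$. We claim that $(P,Q,\eta)\mapsto T_N(Pe^\eta-Q)$ has a surjective derivative there.

Consider directions $\dot P\in\Pi_{N_1}$, $\dot Q\in\Pi_{N_2}$ and $\dot\eta\in\Pi_2$ with $\dot Q(0)=\dot\eta(0)=0$. They form a space of dimension $N$. Suppose that $(\dot P+P_0\dot\eta)e^{\eta_0}-\dot Q=O(t^N)$. Since $e^{\eta_0}=Q_0/P_0+O(t^N)$, the polynomial
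$$
(\dot P+P_0\dot\eta)Q_0-P_0\dot Q
$$
is $O(t^N)$. Its degree is below $N$, so it is zero. Comparing degrees gives $\dot\eta=0$. Coprimality and $\dot Q(0)=0$ then give $\dot Q=\dot P=0$. These directions therefore produce every polynomial modulo $t^N$. The direction $(P_0,Q_0,0)$ produces $\lambda t^N$, which proves the claim.

Apply Lemma A2, with no dependence of $S$ on $\epsilon$, to both attainable pairs. The map
$$
(P,Q,\eta,\epsilon)\mapsto T_N\left(S_1^{P,\epsilon}e^\eta-S_2^{Q,\epsilon}\right)
$$
is smooth, and at $\epsilon=0$ it is the map just studied. For small fixed $\epsilon>0$, it therefore takes the value $\lambda t^N$ at a point where its derivative in $(P,Q,\eta)$ is surjective. The expression in parentheses is a cubic sum with $m_1+m_2$ terms, whose coefficients are smooth in $(P,Q,\eta)$. The chain rule and division by $\lambda$ complete the proof. ■

#### A.1.4 Proof of Lemma A5

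Let $\sigma>0$ solve $10\sigma^4+10\sigma^2=1$, so that $\sigma<1/3$. The cubic
$$
z^3+2\sigma z^2-(4+2\sigma^2)z+4\sigma(1+\sigma^2)
$$
is positive at $0$. At $1$ it equals $-3+6\sigma-2\sigma^2+4\sigma^3<0$. It thus has three distinct real roots $z_1,z_2,z_3$.

Put $U=1+t^2$, $V=t+\sigma t^2$ and $L_j=U-z_jV$. Then $UV'-U'V=1+2\sigma t-t^2$, and direct expansion gives
$$
\begin{aligned}
L_1L_2L_3&=U^3+2\sigma U^2V-(4+2\sigma^2)UV^2+4\sigma(1+\sigma^2)V^3\\
&=1+2\sigma t-t^2+(10\sigma^4+10\sigma^2-1)t^4+2\sigma(6\sigma^4+4\sigma^2-3)t^5+O(t^6).
\end{aligned}
$$
The coefficient of $t^4$ is zero and that of $t^5$ is not.

Let $A=(z_3-z_2)L_1$ and $B=(z_3-z_1)L_2$, so that $B-A=(z_2-z_1)L_3$. With $\Delta=(z_3-z_2)(z_3-z_1)(z_2-z_1)$, the polynomial
$$
W:=AB(B-A)+AB'-A'B=\Delta\{L_1L_2L_3-(UV'-U'V)\}
$$
vanishes at $0$ to exact order 5. Define $\eta_1=\int_0^tA$, $\eta_2=\int_0^tB$, $\eta_3=0$, and
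$$
S=B(0)e^{\eta_1}-A(0)e^{\eta_2}+\{A(0)-B(0)\},\qquad R=\frac{B(0)Ae^{\eta_1}}{A(0)Be^{\eta_2}}.
$$
Then $R(0)=1$ and $R'/R=-W/(AB)$, so $R-1$ vanishes to exact order 6. Since $S(0)=0$ and $S'=A(0)Be^{\eta_2}(R-1)$, the cubic sum $S$ vanishes to exact order 7.

All three weights are nonzero. Hence the directional derivatives of $S_p$ at this point are all functions $\sum_jC_je^{\eta_j}$ with $C_j\in\Pi_3$. Because $R=1+O(t^6)$,
$$
C_1e^{\eta_1}+C_2e^{\eta_2}=\left\{\frac{A(0)}{B(0)}C_1B+C_2A\right\}\frac{e^{\eta_2}}A+O(t^6).
$$
Now $A,B$ span the same space as the coprime quadratics $U,V$, so the expression in braces ranges over all of $\Pi_5$. The directional derivatives therefore produce every polynomial modulo $t^6$. They also include $S'$ and $S$, which vanish to exact orders 6 and 7. Thus the derivative of $T_7S_p$ is surjective. Rescaling the weights makes $T_7S=t^7$. ■

#### A.1.5 Proof of Theorem 1

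Split $m$ into $\lfloor m/3\rfloor$ triples and at most two single terms. By Lemmata A4 and A5, $(m,N)$ is attainable with
$$
N=3m+\lfloor m/3\rfloor-3=r-2 .
$$
Write $\eta_j(t)=\eta_{j1}t+\eta_{j2}t^2/2-\eta_{j3}t^3/6$. Multiplication by $e^{-Ct^3}$ translates the parameters and acts on $\Pi_N$ as a linear isomorphism fixing $t^N$. We may thus assume that all $\eta_{j3}>0$ at $p_0$.

*Step 1: moments on the logarithmic scale.* For $\epsilon>0$ put
$$
\theta_j=(-\xi+\epsilon\eta_{j1},\ 1+\epsilon^2\eta_{j2},\ \epsilon^3\eta_{j3}).
$$
By Lemma A1(ii), as formal power series,
$$
\sum_ja_jEe^{tZ_{\theta_j}}=e^{-\xi t+t^2/2}S(\epsilon t;p,\epsilon),
$$
where
$$
S(\tau;p,\epsilon)=\sum_ja_j\exp\left\{\eta_{j1}\tau+\eta_{j2}\frac{\tau^2}2+\sum_{i\ge3}\epsilon^{2i-6}(-\eta_{j3})^{i-2}(1+\epsilon^2\eta_{j2})^{i/2}c_i(\epsilon^3\eta_{j3})\frac{\tau^i}{i!}\right\}.
$$
The coefficients of this series are smooth near $(p_0,0)$, and $S(\tau;p,0)=S_p(\tau)$. Lemma A2 therefore applies.

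Let $\xi_0$ be a root of $He_{N+1}$; all its roots are real. Consecutive Hermite polynomials have no common root, so $P_0=\sum_{i\le N}He_i(\xi_0)t^i/i!$ has exact degree $N$. The smooth map
$$
(P,\xi,\epsilon)\mapsto T_{N+1}\left\{e^{-\xi t+t^2/2}S^{P,\epsilon}(t)\right\}
$$
equals $1$ at $(P_0,\xi_0,0)$. Its derivative in $(P,\xi)$ there is
$$
(\dot P,\dot\xi)\mapsto T_{N+1}\left\{e^{-\xi_0t+t^2/2}(\dot P-\dot\xi\,tP_0)\right\},
$$
which is a bijection onto $\Pi_{N+1}$.

Fix a small $\epsilon>0$, apply the implicit function theorem, and absorb the factor $\ell(P)\epsilon^{-N}$ into the weights. We obtain $(a_j,\theta_j)$ with all $q_j>0$ such that
$$
\sum_ja_jEZ_{\theta_j}^i=\mathbf 1\{i=0\},\qquad i=0,\dots,r-1. \tag{A1}
$$
By the chain rule, the left-hand side of (A1) has a surjective derivative in $(a_j,\theta_j)_{j\le m}$ at this solution.

*Step 2: moments on the original scale.* The quantity $E\{(e^{hZ_\theta}-1)/h\}^i$ is $i!$ times the divided difference, at $0,h,\dots,ih$, of
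$$
t\mapsto Ee^{tZ_\theta}=e^{t\{\mu-s\psi(k)\}}\Gamma(k+st)/\Gamma(k).
$$
It is therefore smooth in $(\theta,h)$ near $(\theta_j,0)$, and it equals $EZ_\theta^i$ at $h=0$. The implicit function theorem gives smooth $a_j(h)$ and $\theta_j(h)$ on some $[0,h_0]$, with $q_j(h)>0$, such that
$$
\sum_ja_j(h)\,E\left(e^{hZ_{\theta_j(h)}}-1\right)^i=\mathbf 1\{i=0\},\qquad i=0,\dots,r-1,\quad 0<h\le h_0 .
$$
This is (3) for $P(u)=(u/x-1)^i$, and these polynomials span $\Pi_{r-1}$.

The parameters $k$ and $s$ of each component stay in compact subsets of $(0,\infty)$, so $\alpha$ and $\gamma$ are of exact order $1/h$. By Lemma A1, $\kappa_{\theta_j(h)}(z)\le Ce^{-c_*|z|}$ on $[0,h_0]$ for some $c_*>0$. We finally reduce $h_0$ so that $\alpha,\gamma\ge1$ and, for later use, $h_0\le c_*/(2r)$. ■

### A.2 Proof of Theorem 2

**Local property.** For large $n$ we have $y=x$ and $h=(b/x)^{1/2}$. By (3), the bias is the integral of $w_{x,h}$ against the remainder in the Taylor expansion of $f$ of degree $r-1$ at $x$. Substitute $u=xe^{hz}$. The remainder divided by $(xh)^r$ tends to $f^{(r)}(x)z^r/r!$ and is bounded by $C|z|^re^{rh|z|}$. Since $rh\le c_*/2$, dominated convergence gives the bias. The same substitution gives $xh\int w_{x,h}^2f\to f(x)\int L^2$, while $E\bar f_m(x)=O(1)$. This gives the variance.

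**Global property.** Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, with functions extended by zero to the negative half-line. It is bounded on $L^p$ for $p>1$. Put $y_0=n^{-1/3}$, and first consider $x=y\ge y_0$.

Let $G(u)=u^{r/2}|f^{(r)}(u)|$, which belongs to $L^2$. The Taylor remainder at $u=ye^{hz}$ is at most
$$
\frac{|u-y|^{r-1}}{\min\{u,y\}^{r/2}}\left|\int_y^uG\right|\le\frac{|u-y|^r}{\min\{u,y\}^{r/2}}\,\mathcal MG(y)\le y^{r/2}h^r|z|^re^{rh|z|}\,\mathcal MG(y).
$$
Since $y^{r/2}h^r\le b^{r/2}$, the bias is at most $Cb^{r/2}\mathcal MG(y)$ in absolute value. Its squared integral is $O(b^r)$.

Next, $|w_{y,h}(u)|\le C(yh)^{-1}e^{-c_*|z|/2}$. As a function of $u$, this majorant increases up to $y$ and then decreases. Its integral is bounded, because $h\le c_*/4$. Integrating over its level sets gives $\int|w_{y,h}|f\le C\mathcal Mf(y)$. Hence
$$
Var\{\bar f_m(y)\}\le\frac{C\,\mathcal Mf(y)}{nyh}\le\frac Cn\left\{\frac1y+\frac1{(by)^{1/2}}\right\}\mathcal Mf(y).
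$$
On $[y_0,1]$ the function $\mathcal Mf$ is bounded, and the integral is $O\{(\log n+b^{-1/2})/n\}$. On $[1,\infty)$ we have $y^{-1/2}\in L^3$ and $\mathcal Mf\in L^{3/2}$, so Hölder's inequality gives $O(n^{-1}b^{-1/2})$.

For $x<y_0$ we have $\bar f_m(x)=\bar f_m(y_0)$. The bias at $y_0$ is $O(y_0^r)$, and $f$ is Lipschitz on $[0,1]$. The contribution of $[0,y_0]$ is therefore at most $Cy_0\{y_0^2+(ny_0h)^{-1}\}=O(n^{-1}b^{-1/2})$. ■

### A.3 Proof of Theorem 3

Let $\delta^2$ be the maximum in the statement. We may assume that $\delta$ is below a small constant depending on $(r,I)$, since otherwise the bound is immediate. Put $d\nu=e^{-u}du$. The bias and variance at $g_0$ give
$$
\int|w|\,d\nu\ge e^{-x}-\delta\ge c,\qquad\int w^2d\nu\le n\delta^2+4 .
$$
Let $z_l$ be the points of sign change, and put
$$
P(u)=(u-x)^2\prod_l\frac{u-z_l}{1+z_l}.
$$
The function $P(u)e^{-u}$ is a linear combination of $g_0,\dots,g_r$ with bounded coefficients, and it vanishes at $x$. The bias is linear in the density and $wP$ is of one sign, so $\int|wP|\,d\nu\le C\delta$.

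For $0<\lambda\le1/2$, let $A$ be the set on which $|u-x|<\lambda$ or $|u-z_l|<\lambda(1+z_l)$ for some $l$. Then
$$
\nu(A)\le2\lambda+2\lambda\sum_l(1+z_l)e^{(1-z_l)/2}\le C\lambda,
$$
and $|P|\ge\lambda^r$ off $A$. Using the Cauchy–Schwarz inequality on $A$,
$$
c\le\int|w|\,d\nu\le C\delta\lambda^{-r}+C\{\lambda(n\delta^2+4)\}^{1/2}.
$$
In particular $\delta>0$. Choose $\lambda=(C'\delta)^{1/r}$ with $C'$ so large that the first term is at most $c/2$. Then $\delta^{1/r}(n\delta^2+4)\ge c$. Since $\delta$ is small, $n\delta^{2+1/r}\ge c$, which is the required bound.

It remains to count sign changes. With $y=\log u$, the logarithm of the ratio of two densities (1) is
$$
A_0+(\alpha_1-\alpha_2)y-A_1e^{\gamma_1y}+A_2e^{\gamma_2y},\qquad A_1,A_2>0 .
$$
If $\gamma_1\ne\gamma_2$, its second derivative has one zero. By Rolle's theorem it takes each value at most three times. If $\gamma_1=\gamma_2$, it is strictly convex, strictly concave or affine. It then takes each value at most twice, unless it is constant. A linear combination of the two densities thus has at most three sign changes, and at most two when the exponents are equal. ■

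### A.4 Proof of Theorem 4

Write $\kappa_j=\kappa_{\theta_j}$. We need one more lemma.

**Lemma A6.** *In each of cases (a)–(d), the map $\Lambda:\Pi_r\to\mathbb R^{m+1}$ given by $\Lambda P=(P(0),\int P\kappa_1,\dots,\int P\kappa_m)$ is surjective.*

#### A.4.1 Proof of Lemma A6

Suppose that $a_0P(0)+\int Pw=0$ for all $P\in\Pi_r$, where $w=\sum_{j=1}^ma_j\kappa_j$. It suffices to show that $a_1=\dots=a_m=0$, because then $a_0=0$.

*Cases (a) and (b).* A nontrivial linear combination of $m$ normal densities with distinct variances has at most $2m-2$ zeros (Kalai, Moitra and Valiant, 2010). Strict alternations of sign survive small perturbations of the variances. Hence in case (a), $w$ has at most $2m-2$ sign changes, whether or not the variances are distinct.

In case (b), Lemma A1(i) shows that $\{\log(\kappa_1/\kappa_2)\}''$ has at most one zero or vanishes identically. As in Section A.3, $w$ has at most three sign changes.

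In both cases, $P(z)=z^2\prod_l(z-z_l)$ belongs to $\Pi_r$, where $z_l$ are the points of sign change. Then $\int|Pw|=0$, so $w=0$. Distinct normal densities are linearly independent, as are any two distinct densities. Hence all $a_j$ vanish.

*Case (c).* Suppose that $(a_1,a_2)\ne0$. Taking $P=z^2,z^3,z^4$ shows that the two profiles have the same ratios $EZ^3/EZ^2$ and $EZ^4/EZ^2$. A centered profile has $EZ^3=0$ only if $q=0$. Thus if one profile is normal, so is the other, and the second ratio forces $v_1=v_2$. This contradicts distinctness.

Otherwise $q_1,q_2>0$. Put $x_l=(k+l)^{-1}$ and $\zeta_i=\sum_{l\ge0}x_l^i$. Then
$$
EZ^2=s^2\zeta_2,\qquad EZ^3=-2s^3\zeta_3,\qquad EZ^4=3s^4(2\zeta_4+\zeta_2^2).
$$
The two profiles therefore share the value of $J(k)=\zeta_2(2\zeta_4+\zeta_2^2)/\zeta_3^2$. Using $d\zeta_i/dk=-i\zeta_{i+1}$, we find
$$
\zeta_2\zeta_3(2\zeta_4+\zeta_2^2)\,\frac{J'}J=(6\zeta_2^2+4\zeta_4)\Delta_1-8\zeta_2\Delta_2,
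$$
where
$$
\Delta_1=\zeta_2\zeta_4-\zeta_3^2=\sum_{i<l}x_i^2x_l^2(x_i-x_l)^2,\qquad
\Delta_2=\zeta_3\zeta_5-\zeta_4^2=\sum_{i<l}x_i^3x_l^3(x_i-x_l)^2 .
$$
Since $x_ix_l\le\zeta_2/2$ for $i\ne l$, we have $8\zeta_2\Delta_2\le4\zeta_2^2\Delta_1$, and hence $J'>0$. The profiles thus have the same $k$. The ratio $EZ^3/EZ^2$ then gives the same $s$, which is again a contradiction.

*Case (d).* Here $Z_{\theta_j}$ has the law of $v_j^{1/2}Z$ for a single centered variable $Z$, and the $v_j$ are distinct. All cumulants of $-Z$ of order at least 2 are positive, so $EZ^i\ne0$ for $i\ge2$. Hence $\sum_ja_jv_j^{i/2}=0$ for $i=2,\dots,m+1$. This Vandermonde system has only the zero solution. ■

#### A.4.2 Proof of Theorem 4

We construct two densities that differ at $x$ but give nearby laws to $(\hat f_1,\dots,\hat f_m)$.

*Step 1: two densities.* Let $\mathcal H$ be the set of linear combinations of $g_0,\dots,g_{r+2}$ with integral zero. There are $e_0,\dots,e_r\in\mathcal H$ such that
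$$
|e_i(xe^y)-y^i|\le C|y|^{r+1}\qquad\text{for all }y\in\mathbb R. \tag{A2}
$$
To see this, first match the derivatives at $x$ up to order $r$ by a combination of $g_0,\dots,g_r$. Then make the integral zero by subtracting a multiple of $(u-x)^Re^{-u}$, where $R$ is the even member of $\{r+1,r+2\}$. This gives (A2) for $|y|\le1$, and boundedness of $e_i$ gives it elsewhere.

For $P=\sum_ip_iz^i\in\Pi_r$ put $e_P=\sum_ip_ih^{r-i}e_i$. By (A2) and Lemma A1, the linear maps
$$
\Lambda_nP=h^{-r}\left(e_P(x),\int K_1e_P,\dots,\int K_me_P\right)
$$
converge to $\Lambda$. By Lemma A6, for large $n$ there are polynomials $P_n$ with bounded coefficients such that $\Lambda_nP_n=(1,0,\dots,0)$.

Put $\epsilon_n=\max\{h^r,(nh)^{-1/2}\}$. Take $e=e_{P_n}$ if $\epsilon_n=h^r$, and $e=(nh)^{-1/2}e_0$ otherwise. In both cases $e$ lies in a bounded subset of $\mathcal H$, and
$$
e(x)=\epsilon_n,\qquad\left|\int K_je\right|\le C(nh)^{-1/2}. \tag{A3}
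$$
Let $f_0$ be the equally weighted mixture of $g_0,\dots,g_{r+2}$, and let $f_1=f_0+\delta e$. For every small fixed $\delta>0$, we have $f_1\in\mathcal G_{r+2}$ and $f_1\ge f_0/2$. The constants below do not depend on $\delta$.

*Step 2: a common smooth component.* Put $V(u)=h(K_1(u),\dots,K_m(u))$. Observing the estimates is equivalent to observing $\sum_iV(X_i)$. By Lemma A1, $V$ is uniformly bounded, and
$$
V(xe^{hz})\to x^{-1}(\kappa_1(z),\dots,\kappa_m(z))
$$
locally uniformly in $z$, together with the first derivative.

The $\kappa_j$ are linearly independent by Lemma A6. So are the $\kappa_j'$, because an integrable constant is zero. We can thus choose $A$ and $z_1^*,\dots,z_m^*\in(-A,A)$ with $\det\{\kappa_j'(z_l^*)\}\ne0$. Near $z^*$, the maps
$$
(z_1,\dots,z_m)\mapsto\sum_lV(xe^{hz_l})
$$
converge in $C^1$ to a local diffeomorphism. For large $n$ they are injective with bounded Jacobian on a fixed neighborhood of $z^*$, and their images contain a fixed ball.

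Let $\nu_n$ be the density of $xe^{hU}$, where $U$ is uniform on $[-A,A]$. It follows that the law of the sum of $V$ over $m$ independent draws from $\nu_n$ dominates $c_1\rho$. Here $c_1\in(0,1)$, and $\rho$ is a fixed density on $\mathbb R^m$ with $\rho^{1/2}\in C_c^\infty$.

Also, $\nu_n\le C/h$ on a shrinking neighborhood of $x$ and vanishes elsewhere. For a small constant $c_2>0$ we may therefore write
$$
f_l=c_2h\,\nu_n+(1-c_2h)f_l^*,\qquad l=0,1,
$$
where $f_0^*$ and $f_1^*$ are densities.

*Step 3: coupling.* Generate independent pairs $(X_i^0,X_i^1)$ as follows. With probability $c_2h$, both coordinates equal one draw from $\nu_n$. Otherwise the pair is a maximal coupling of $f_0^*$ and $f_1^*$. On the event $X_i^0\ne X_i^1$, the coordinates have subdensities $(f_0-f_1)_+$ and $(f_1-f_0)_+$.

Let $D=\sum_i\{V(X_i^1)-V(X_i^0)\}$. By (A3) and $\int|V|^2|e|\le Ch$,
$$
E|D|^2\le n^2\delta^2\left|\int Ve\right|^2+2n\delta\int|V|^2|e|\le C\delta nh. \tag{A4}
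$$

Group the draws from $\nu_n$ into blocks of $m$, leaving aside any remainder. By Step 2, each block sum of $V$ can be generated as a draw from $\rho$ with probability $c_1$, and from a residual law otherwise. Let $M$ be the number of draws from $\rho$. Since $nh\to\infty$, $M/(nh)\to c_1c_2/m$ in probability.

Condition on everything except the values of these $M$ draws. The two sums $\sum_iV(X_i^l)$ then have laws that are translates of $\rho^{*M}$, and the translations differ by $D$. The squared Hellinger distance between $\rho$ and its translate by $d$ is at most $C|d|^2$. Shifting each of the $M$ summands by $D/M$ therefore bounds the conditional total variation distance by $C|D|/M^{1/2}$.

By (A4), the total variation distance between the laws of $(\hat f_1,\dots,\hat f_m)$ under $f_0$ and $f_1$ is at most
$$
\Pr\left(M<\frac{c_1c_2nh}{2m}\right)+\frac{C\,E|D|}{(nh)^{1/2}}\le o(1)+C\delta^{1/2}.
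$$
Fix $\delta$ so that this is at most $1/2$ for large $n$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives, for every $\Phi$,
$$
\max_{l=0,1}E_{f_l}\left\{\Phi(\hat f_1,\dots,\hat f_m)-f_l(x)\right\}^2\ge\frac{\delta^2\epsilon_n^2}{16}.
$$
Finally, $2\epsilon_n^2\ge h^{2r}+(nh)^{-1}\ge n^{-2r/(2r+1)}$. ■
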